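# Fast Higher-Order Attention and the Logarithmic Barrier in Multiparty Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order attention compares a query with a $t$-tuple of keys. When each term of the score involves at most $h<t$ keys, computing it amounts to summing a product of $k=h+1$ functions, each of which ignores part of its input. Such sums were recently shown to be easier than brute force for each fixed $k$, by arguments that remove one function at a time.

We give an algorithm whose saving in the exponent decays only polynomially in $k$. If each of $k$ functions on $\{0,1\}^N$ ignores $u$ variables, we sum their product in time $2^{N-u/k^{O(1)}}\mathrm{poly}(N,k)$. This has two main consequences.

- Higher-order attention on $n$ tokens can be computed exactly, with no bound on the entries, in time $n^{1+t-t/\mathrm{poly}(h)}\mathrm{poly}(d,\log n)$, where $d$ is the dimension.
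- Unconditionally, a function in $\mathsf{E}^{\mathsf{NP}}$ has randomized $k$-party number-on-forehead communication complexity at least $N/(k^{O(1)}\log N)$ for infinitely many $N$, for all $k$ up to $N^{\Omega(1)}$.

The lower bounds of Babai, Nisan and Szegedy stop at $k=\log N$ players, and to our knowledge no lower bound for polylogarithmically many players was known even for $\mathsf{E}^{\mathsf{NP}}$. We also obtain lower bounds for an attention layer of polynomial order and for oblivious branching programs of length $N^{1+\epsilon}$.

## 1 Introduction

Alman and Song [AS23] asked when attention can be computed without writing down its attention matrix, and when this can be proved impossible. They gave an almost linear time algorithm for small entries, and a lower bound for larger entries under the Strong Exponential Time Hypothesis ($\mathsf{SETH}$). The same questions have since been studied for *higher-order* attention, which scores tuples of tokens [SHT23, AS24, CPA26].

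**Definition 1.1** (Higher-Order Attention Computation $\mathsf{HAttC}(n,d,t,h)$). We are given $Q,K_1,\dots,K_t,V_1,\dots,V_t\in\mathbb{R}^{n\times d}$ and a family $\mathcal S$ of subsets of $[t]$, each of size at most $h$. For $i\in[n]$ and $j\in[n]^t$, let

$$A_{i,j}:=\exp\Big(\frac1d\sum_{S\in\mathcal S}\sum_{l=1}^d Q_{i,l}\prod_{r\in S}(K_r)_{j_r,l}\Big).$$

The goal is to output the $n\times d$ matrix whose $(i,l)$ entry is

$$\frac{\sum_j A_{i,j}\prod_{r=1}^t (V_r)_{j_r,l}}{\sum_j A_{i,j}}.$$

Ordinary attention is the case $t=h=1$. The straightforward algorithm visits all $n^{1+t}$ pairs $(i,j)$.

Two recent developments reopen the questions of [AS23]. Refutations of $\mathsf{SETH}$ were announced by OpenAI and by Anthropic (see the account in [BG26]), which removes the assumption behind the lower bound. In addition, the Hyperclique Hypothesis was refuted [Fis26, BG26], which gives some speedup for each fixed $h<t$. We ask:

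- **Q1.** With no bound on the entries, how much time can be saved as $h$ grows?
- **Q2.** Can we prove limits on attention of large order without any hypothesis?

Q2 runs into a well-known obstacle. Lower bounds for one attention layer are usually proved through communication complexity [SHT23]. For order $h$, the matching model is the number-on-forehead model [CFL83] with about $h$ players, each of whom sees all of the input except one block. The bounds of Babai, Nisan and Szegedy [BNS92] for $k$ players and $N$ bits decay exponentially in $k$, and are trivial once $k\ge\log N$. Getting past this *logarithmic barrier* is a central problem in communication complexity. For example, strong lower bounds for polylogarithmically many players imply lower bounds for $\mathsf{ACC}^0$ [HG91, BT94].

We answer both questions through one problem.

**Definition 1.2** (Forehead Sum $\mathsf{FSum}(N,k,u)$). Let $\mathcal R$ be a commutative ring. We have query access to functions $A_1,\dots,A_k:\{0,1\}^N\to\mathcal R$. For each $A_s$, we are told a set of at least $u$ variables on which it does not depend. The goal is to compute

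$$\sum_{a\in\{0,1\}^N}\prod_{s=1}^k A_s(a).$$

### 1.1 Our Results

**Theorem 1.3** (Main result). There is an absolute constant $C_0$ such that, for all $k\geq2$, a deterministic algorithm solves $\mathsf{FSum}(N,k,u)$ in time $2^{N-u/k^{C_0}}\mathrm{poly}(N,k)$.

Reading a single factor can take $2^{N-u}$ queries, so the saving in the exponent is optimal up to the factor $k^{C_0}$. Our answer to Q1 follows directly.

**Theorem 1.4** (Upper bound). For all fixed $t>h\ge1$, $\mathsf{HAttC}(n,d,t,h)$ can be solved exactly in time $n^{1+t-t/(h+1)^{C_0+2}}\mathrm{poly}(d,\log n)$.

We likewise solve Max-$h$-SAT on $N$ variables, with any number of clauses, in time $2^{N(1-1/\mathrm{poly}(h))}$ times a polynomial in the input length. We count $t$-cliques in $h$-uniform hypergraphs in time $n^{t(1-1/\mathrm{poly}(h))}$ (Corollary 3.7).

Theorem 1.3 remains useful when $k$ is a small power of $N$. This is what answers Q2. Recall that $\mathsf{E}^{\mathsf{NP}}$ is time $2^{O(N)}$ with an $\mathsf{NP}$ oracle.

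**Theorem 1.5** (Lower bound, informal version of Theorem 4.4). There is a function in $\mathsf{E}^{\mathsf{NP}}$ with the following property for infinitely many $N$. For every $k\le N^{\Omega(1)}$ and every balanced partition of the $N$ input bits, its randomized $k$-party number-on-forehead complexity is at least $N/(k^{O(1)}\log N)$.

It follows that, for every $\delta>0$ and some $\epsilon>0$, this function cannot be computed by an attention layer of order $N^{\epsilon}$ and total width $N^{1-\delta}$ (Corollary 4.5). Nor can it be computed by an oblivious branching program of length $N^{1+\epsilon}$ and space $N^{1-\delta}$ (Corollary 4.6). For such programs, the method of [BNS92] gives length $\Omega(N\log^2N)$.

Our results have three limits. Theorem 1.4 needs $h<t$, so it gives no speedup for ordinary attention. Our hard function is in $\mathsf{E}^{\mathsf{NP}}$, whereas those of [BNS92] are in $\mathsf P$. Finally, $C_0$ is very large, and we have not tried to reduce it.

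**Related Work.**

Forehead sums generalize the hyperclique counting problem studied in [LVW18]. Following the thin matrix product algorithm of Alman and Vassilevska Williams [AV26], Fischer [Fis26] gave a polynomial speedup for every fixed $k$. Bringmann and Gorbachev [BG26] gave a simpler proof and a rectangular version. They also report refutations by Alman, Li, Pant, Pratt and Williams, and by Chan, Itakura, Ma and Yu.

The arguments of [Fis26, BG26] reduce $k$ to $k-1$. In [Fis26], each step replaces the saving by less than its square, so the saving is at most doubly exponentially small in $k$. The proof of Theorem 1.5 for $k=\log N$ players would need an inverse exponential saving or better. We know of no earlier bound that is polynomial in $k$.

Our key lemma builds on the shy hash functions of [BG26]. They view one bit string through many windows with small intersections, as in Nisan–Wigderson designs [NW94], add up the views, and then correct for the unwanted ones. Related cancellations appear in Schönhage's identity [Sch81], as used in [AV26], and in the swap identity of [Fis26]. We add three ideas: applying the construction to many factors at once, measuring the correction by its degree, and the sorting procedure of Section 3.3.

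The step from algorithms to lower bounds is Williams's method [Wil13, Wil14], with the PCP of Ben-Sasson and Viola [BV14]. Alman and Chen [AC19] applied this method to matrix rigidity and two-party communication. Viola [Vio20] applied it to probabilistic polynomials.

### 1.2 Technique Overview

We relax the promise that a factor ignores some variables. We ask only that it have low degree in a set of variables, which we call its *handle*. Such a factor still has a description much shorter than $2^N$. Factors with a common handle can be multiplied into one, since their degrees only add.

Our key lemma takes $g$ factors, each with its own target set of variables, and writes their product as a sum of $g+1$ terms. In one term, after a change of variables, *all* $g$ factors ignore a common set and can be merged. In each other term, *one* factor has low degree in its target.

We can use both outcomes. We set up $g$ stations, each with its own targets, and seat one factor at each station. A step either merges all $g$ seated factors or attaches one of them to its station. At the end there are at most $k/g$ merged factors, and the factors attached to a station can be multiplied into one. Three rounds of this with $g=k^{1/4}$ reduce $k$ factors to $k^{1/3}$ factors, and shrink the handles by a factor of $\mathrm{poly}(k)$. The total loss over the recursion is

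$$\mathrm{poly}(k)\cdot\mathrm{poly}(k^{1/3})\cdot\mathrm{poly}(k^{1/9})\cdots=\mathrm{poly}(k).$$

For the lower bound, suppose that the proofs of a PCP have cheap protocols. A nondeterministic algorithm can then guess a protocol in place of a proof, and check it using forehead sums. This contradicts the nondeterministic time hierarchy.

**Roadmap.**

Section 2 introduces handles and a code. Section 3 proves Theorems 1.3 and 1.4. Section 4 proves the lower bounds, and Section 5 lists open problems.

## 2 Preliminaries

We use a RAM on which ring operations and queries take unit time. For attention we use the real RAM with $\exp$. Logarithms are in base 2.

### 2.1 Degrees and Handles

Every $A:\{0,1\}^N\to\mathcal R$ is a unique multilinear polynomial. For $J\subseteq[N]$, let $\deg_J A$ be the largest number of variables from $J$ in one of its monomials. Equivalently, it is the largest degree of a restriction of $A$ that fixes all bits outside $J$. It is monotone in $J$, and

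$$\deg_J(AA')\le\deg_JA+\deg_JA'.$$

A map $\rho:\{0,1\}^N\to\{0,1\}^N$ *acts on* $T$ if it reads and changes only bits in $T$. In that case,

$$\deg_J(A\circ\rho)\le\deg_JA\qquad\text{for every } J \text{ disjoint from } T. \tag{1}$$

**Definition 2.1** (Handle). A set $J$ is a *handle of degree $D$* for $A$ if $\deg_JA\le D\le|J|/10$. It has *type* $(\lambda,u)$ if $|J|=\lambda u$ and $D\le u$.

Write $A=\sum_{I\subseteq J,\,|I|\le D}a^IA_I$, where $a^I=\prod_{i\in I}a_i$ and $A_I$ depends only on the bits outside $J$. The *table* of $A$ for this handle lists all values of all the $A_I$.

A table has $2^{N-|J|}\binom{|J|}{\le D}\le2^{N-|J|/2}$ entries, because the binary entropy of $1/10$ is less than $1/2$.

**Lemma 2.2** (Table operations). Each operation below takes time $2^{N-m/2}\mathrm{poly}(N,k)$ per table produced, where $m$ is the size of the smallest handle involved.

1. (Shrinking.) Pass from a handle $J$ of $A$ to a handle $J'\subseteq J$ of $A$.
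2. (Substitution.) Compute the table of $A\circ\rho$, where $\rho$ is computable in polynomial time and acts on a set disjoint from the handle.
3. (Multiplication.) Compute the table of $A_1\cdots A_k$ for a handle $J'$ that is disjoint from the given handles of $A_1,\dots,A_k$.
4. (Rescaling.) If $A$ has a handle $J$ of type $(\lambda,u)$, where $\lambda\geq10$, and $u'$ divides $u$, write $A$ as a sum of $u/u'$ functions with handles of type $(\lambda,u')$ inside $J$.

*Proof.* The standard subset-sum (zeta) transform converts the coefficients of a multilinear polynomial to its values, using $O(N)$ operations per entry. For 1, apply it to the variables in $J\setminus J'$. For 2, use $(A\circ\rho)_I=A_I\circ\rho$.

For 3, let $D'$ be the degree of $J'$, and let $Y$ be the set of points with at most $D'$ ones in $J'$. Then $|Y|\le2^{N-|J'|/2}$. Membership in $Y$ does not depend on the bits in the handle of $A_s$. So $Y$ is a union of subcubes along that handle, and the transform lists $A_s$ on $Y$ in time $O(N|Y|)$. Multiply these values. Möbius inversion in $J'$ recovers the table, since the coefficient of $a^I$ depends only on the values at subsets of $I$.

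For 4, split $J$ into $u/u'$ blocks of size $\lambda u'$. Every monomial of $A$ has at most $u'$ variables in some block. Group the monomials by the first such block, and shrink each group's handle to its block. ∎

### 2.2 A Code with Small Agreements

**Lemma 2.3.** Let $L\ge8$ and $u\ge1$. There are words $c(e)\in[L]^{Lu}$, for $e\in\{0,1\}^u$, any two of which agree in fewer than $6u$ positions. They can be found in time $2^{L^2u}\mathrm{poly}(L,u)$.

*Proof.* The fraction of words agreeing with a given word in at least $6u$ positions is at most

$$\binom{Lu}{6u}L^{-6u}\le\frac{u^{6u}}{(6u)!}\le2^{-6u}.$$

So a greedy search finds $2^u$ words. It makes at most $2^uL^{Lu}\le2^{L^2u}$ comparisons. ∎

## 3 Attention Algorithm

Section 3.1 defines the intermediate problems, and Section 3.2 proves the key lemma. Sections 3.3 and 3.4 use it to reduce the number of factors quickly. Section 3.5 handles a constant number of factors. Section 3.6 proves Theorem 1.3, and Section 3.7 gives the algorithmic applications.

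### 3.1 Products and Instances

**Definition 3.1.** A *product* is a list of functions on $\{0,1\}^N$, called factors, given by tables for pairwise disjoint handles. Its *value* is the sum, over all points, of the product of its factors. A *$(k,\lambda,u)$-instance* is a product of at most $k$ factors whose handles all have type $(\lambda,u)$.

A product *reduces to* a list of products if its value is the sum of their values. Composing all factors with one bijection of $\{0,1\}^N$ does not change the value. We account for the running time of the reductions in Section 3.6.

### 3.2 Key Lemma

**Lemma 3.2.** Let $g\ge2$, $L\ge8$ and $u\ge1$. Let $E,S_1,\dots,S_g,W_1,\dots,W_g\subseteq[N]$ be pairwise disjoint, with

$$|E|=u,\qquad |S_s|=Lu,\qquad |W_s|=L^2u,$$

and let $T$ be their union. Suppose $\deg_{W_s}A_s\le u$ for all $s\in[g]$. Then there are a bijection $\Phi$ acting on $T$ and functions $\widehat A_s$ such that, writing $Z_s:=\widehat A_s-A_s$:

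1. $\widehat A_s\circ\Phi$ does not depend on $E$.
2. $\deg_{S_s}Z_s\le7u$.
3. $\widehat A_s$ and $Z_s$ are each a sum of at most $2^u$ functions $A_s\circ\rho$, with $\rho$ acting on $T$.

Moreover,

$$\prod_{s=1}^gA_s=\prod_{s=1}^g\widehat A_s-\sum_{s=1}^g\widehat A_1\cdots\widehat A_{s-1}\,Z_s\,A_{s+1}\cdots A_g. \tag{2}$$

*Proof.* For each $s$, arrange the bits of $S_s\cup W_s$ in an array with $Lu$ rows and columns $0,1,\dots,L$, with $S_s$ as column $0$. Take the code of Lemma 2.3.

Define $\Phi(a)$ as follows. Let $e=a_E$. In every row $i$ of each of the $g$ arrays, swap the entries in columns $0$ and $c(e)_i$. This does not change $a_E$, so $\Phi$ is an involution.

Write $z^{E\gets e'}$ for the point $z$ with its bits in $E$ replaced by $e'$. Define

$$\widehat A_s(a):=\sum_{e'\in\{0,1\}^u}A_s\Big(\Phi\big(\Phi(a)^{E\gets e'}\big)\Big).$$

Then $\widehat A_s(\Phi(z))=\sum_{e'}A_s(\Phi(z^{E\gets e'}))$, which does not depend on $z_E$. This proves 1.

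The term $e'=a_E$ equals $A_s(a)$. So $Z_s(a)$ is the sum of the remaining terms, which we may index by $e'\oplus a_E\neq0$. This proves 3.

For 2, fix all bits outside $S_s$. This fixes $e=a_E$. Consider one term $e'\ne e$, and follow the free bit in row $i$ of column $0$. The inner $\Phi$ moves it to column $c(e)_i$. The outer $\Phi$ returns it to column $0$ if $c(e')_i=c(e)_i$, and otherwise leaves it in $W_s$.

Thus $A_s$ is evaluated at a point where fewer than $6u$ free bits lie in $S_s$, the other free bits lie in $W_s$, and all remaining positions are constant. Each monomial of $A_s$ has at most $u$ variables in $W_s$. It therefore contains at most $7u$ free bits.

Finally, Eq. (2) is a telescoping sum. ∎

By part 3 and Eq. (1), the functions $\widehat A_s$ and $Z_s$ inherit every degree bound of $A_s$ on sets disjoint from $T$.

### 3.3 From Many Factors to Few

**Lemma 3.3** (Sorting). Let $2\le g\le k$, $L\ge80k$ and $u\geq1$. Suppose that $k'\le k$ factors of a product, called *active*, have handles of degree $u$ and size at least $4k^2L^2u$. Then the product reduces to at most $(g+1)^{2k^2}$ products. In each of them, the other factors keep their handles, and the active factors are replaced by

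- at most $k'/g$ *merged* factors, with handles of size $u$ and degree $0$, and
- fewer than $2g$ further factors, with handles of size $Lu$ and degree $8ku$.

*Proof.* We may assume $k'\geq1$.

**Setup.** Inside the handle of each active factor, choose disjoint sets: a *reserve* of size $Lu$, and $2k^2$ *work blocks* of size $L^2u$. The factor has degree at most $u$ in each of them. From now on we store it using its reserve as the handle.

From the unused part of the first active handle, choose further disjoint sets: $2k^2$ *control sets* of size $u$, and $gk$ *slots* of size $Lu$. There is room for them, because

$$Lu+2k^2L^2u+2k^2u+gkLu\le4k^2L^2u.$$

Divide the slots among $g$ *stations*, with $k$ slots each.

We describe a branching process. Each slot is *open* or *closed*. Each active factor is *waiting*, *seated* at a station, *parked* at a station, or has been merged. A station seats at most one factor at a time. A seated or parked factor may be *marked* on some slots of its station. Initially all slots are open, all active factors are waiting, and there are no marks.

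**One step.** If a seated factor is marked on every open slot of its station, park it there. Then fill each empty seat with a waiting factor. If a seat remains empty, stop.

Otherwise let $A_s$ be the factor seated at station $s$. Choose an open slot $S_s$ of that station on which $A_s$ is not marked. Choose a work block $W_s$ of $A_s$ and a control set $E$ that have not been used on this branch. Apply Lemma 3.2, and branch on the $g+1$ terms of Eq. (2).

- *Mark branch $s$.* Replace the seated factors by $\widehat A_1,\dots,\widehat A_{s-1},-Z_s,A_{s+1},\dots,A_g$. Each keeps the seat, marks, reserve and unused work blocks of the factor that it replaces. Mark the factor at station $s$ on $S_s$.
- *Merge branch.* Replace the $g$ seated factors by the single factor $\prod_s\widehat A_s$. Compose every factor of the product with $\Phi$. Give the new factor the handle $E$, of degree $0$, which is valid by Lemma 3.2(1). Close the slots $S_1,\dots,S_g$.

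A branch has at most $k'/g\le k/2$ merge steps, and each closes one slot per station. So every station always has an open slot. Each active factor receives at most $k$ marks, so a branch has at most $k^2$ mark steps. Hence a branch has at most $2k^2$ steps. This bounds the number of leaves, and shows that we never run out of work blocks or control sets.

**Invariant.** We claim that the following hold throughout.

(a) Each waiting, seated or parked factor has degree at most $u$ in its reserve and in its unused work blocks.

(b) If such a factor is marked on an open slot, it has degree at most $7u$ in that slot.

(c) The handles of merged factors and of the inactive factors remain valid.

The sets in (a) and (c) are disjoint from the set $T$ of any later step. So (a) and (c) follow from Eq. (1) and Lemma 3.2(3).

For (b), consider a mark branch. Only seated factors change. The only slot of station $s$ that meets $T$ is $S_s$, and $A_s$ was not marked on it. So all old marks remain valid. The new mark is valid by Lemma 3.2(2).

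In a merge branch, the slots that meet $T$ are closed. Marks on the remaining open slots stay valid by Eq. (1).

**The leaves.** When the process stops, no factor is waiting and fewer than $g$ are seated. These keep their reserves as handles.

At each station, choose a slot that is still open. It was open at all earlier times, so every factor parked at the station is marked on it. By (b), the product of these factors has degree at most $7ku$ in that slot. Since $8ku\le Lu/10$, the slot is a handle of degree $8ku$ for this product, which becomes a single factor.

This leaves fewer than $2g$ factors in addition to the merged ones. All handles are pairwise disjoint by construction. ∎

### 3.4 From $k$ to $k^{1/3}$

Let $k_i:=2^{12\cdot3^i}$, so that $k_{i-1}=k_i^{1/3}$. From here on, the parameters $\lambda,\lambda',u$ of instances are powers of two.

**Lemma 3.4.** Let $k=k_i$ with $i\ge1$. Let $\lambda'\ge16$, $\lambda=256k^4\lambda'^2$ and $u\ge\lambda^3$. Then a $(k,\lambda,u)$-instance reduces to $(k\lambda)^{O(k^2)}$ many $(k^{1/3},\lambda',u/\lambda^3)$-instances.

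*Proof.* Set $g:=k^{1/4}$ and $L:=8k\lambda'$. Then $L\ge80k$ and $\lambda=4k^2L^2$. Let $u_r:=u/\lambda^r$.

Apply Lemma 3.3 in three rounds $r=0,1,2$, with parameter $u_r$. In round $0$, all factors are active. In each later round, the active factors are the merged factors of the previous round. This is allowed, since a handle of size $u_r$ and degree $0$ has type $(\lambda,u_{r+1})$.

At the end, there are at most $k/g^3=g$ merged factors. We shrink their handles to type $(\lambda',u_3)$. There are also fewer than $6g$ other factors. One that was produced in round $r$ has a handle of size $Lu_r=\lambda'\cdot8ku_r$ and degree $8ku_r$, which has type $(\lambda',8ku_r)$.

Rescale all of these to type $(\lambda',u_3)$ by Lemma 2.2(4), and expand the product. Each factor splits into at most $8k\lambda^3$ summands. The number of resulting instances is at most

$$(g+1)^{6k^2}(8k\lambda^3)^{7g}\le(k\lambda)^{O(k^2)}.$$

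Each has at most $7k^{1/4}\le k^{1/3}$ factors, since $k\ge2^{36}$. ∎

### 3.5 The Last Few Factors

**Lemma 3.5.** Let $k\ge3$, $\lambda'\ge16$, $\lambda=128\lambda'^2$ and $u\ge\lambda'$. Then a $(k,\lambda,u)$-instance reduces to at most $3(8\lambda')^k$ many $(k-1,\lambda',u/\lambda')$-instances.

*Proof.* Set $L:=8\lambda'$, so that every handle has size $2L^2u$. Choose a reserve of size $Lu$ in every handle, and store each factor using its reserve. Reserves have type $(\lambda',8u)$. If there are fewer than $k$ factors, rescaling finishes the proof.

Otherwise, choose $W_1$ and $W_2$ in the original handles of $A_1$ and $A_2$. Choose $S_1,S_2,E$ in the original handle of $A_3$. Take all these sets disjoint from each other and from the reserves. Lemma 3.2 gives

$$A_1A_2A_3=(\widehat A_1\widehat A_2)A_3-(Z_1A_3)A_2-\widehat A_1(Z_2A_3).$$

In each term, we treat the part in parentheses as one factor.

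In the first term, compose all factors with $\Phi$. The combined factor then ignores $E$, which is a handle of type $(\lambda',u/\lambda')$. In the other two terms, $\deg_{S_s}(Z_sA_3)\le7u+u$, so $S_s$ is a handle of type $(\lambda',8u)$. All other factors keep their reserves. Rescale every handle to type $(\lambda',u/\lambda')$, and expand. ∎

**Lemma 3.6.** The value of a $(2,16,u)$-instance can be computed in time $2^{N-8u}\mathrm{poly}(N)$.

*Proof.* If there is one factor $A$, with handle $J$, the value is $\sum_I2^{|J|-|I|}\sum_zA_I(z)$.

Suppose there are two factors $A$ and $A'$, with handles $J$ and $J'$. Write a point as $(x,y,z)$, where $x$ is its part in $J$ and $y$ is its part in $J'$. The value is

$$\sum_z\sum_{I\subseteq J}\sum_{I'\subseteq J'}\Big(\sum_yy^{I'}A_I(y,z)\Big)\Big(\sum_xx^IA'_{I'}(x,z)\Big),$$

where $|I|,|I'|\le u$. Superset-sum transforms give all the sums in parentheses, using $O(N)$ operations per table entry. There are at most $2^{N-16u}$ triples $(z,I,I')$. ∎

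### 3.6 Main Upper Bound

Let $\lambda_0$ be the constant obtained from $16$ by applying the map $\lambda'\mapsto128\lambda'^2$ exactly $k_0-2$ times. Applying Lemma 3.5 that many times reduces a $(k_0,\lambda_0,u)$-instance to constantly many $(2,16,u/\Gamma)$-instances, where $\Gamma$ is a constant power of two. For $i\ge1$, let

$$\lambda_i:=256k_i^4\lambda_{i-1}^2.$$

> **Algorithm 1** (Forehead sum)
>
> 1. If $u<k^{C_0}$, evaluate the sum directly and return.
> 2. Let $i$ be least with $k_i\ge k$, and set $\Lambda:=\Gamma\lambda_i\prod_{j=1}^i\lambda_j^3$.
> 3. Let $u_*$ be the largest power of two with $\Lambda u_*\le\lfloor u/k\rfloor$.
> 4. For each factor, choose $\Lambda u_*$ variables that it ignores, so that the $k$ sets are disjoint. Build the tables. This is a $(k_i,\lambda_i,\Lambda u_*/\lambda_i)$-instance.
> 5. For $j=i,i-1,\dots,1$, apply Lemma 3.4 to every current instance, with $\lambda'=\lambda_{j-1}$.
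> 6. Apply Lemma 3.5 to every current instance, $k_0-2$ times in succession.
> 7. Evaluate the resulting $(2,16,u_*)$-instances by Lemma 3.6, and return their sum.

*Proof of Theorem 1.3.* The sets in step 4 can be chosen greedily, because $k\Lambda u_*\le u$. Correctness follows from Lemmas 3.4, 3.5 and 3.6.

**The loss is polynomial.** Let $B:=\max\{15,\log\lambda_0\}$. We claim that $\log\lambda_j\le B\log k_j$ for all $j$. This holds for $j=0$. By induction,

$$\log\lambda_j\le8+4\log k_j+\tfrac23B\log k_j\le B\log k_j.$$

We also have $\sum_{j\le i}\log k_j\le\frac32\log k_i$ and $k_i\le\max\{k_0,k^3\}$. Since $k\geq2$, it follows that $\Lambda\le k^{O(1)}$. Hence $u_*\ge u/k^{O(1)}$.

**Running time.** By Lemmas 3.3–3.5, the entire computation creates $2^{k^{O(1)}}$ factors. Every handle has size at least $u_*$. There are three kinds of work.

- *Table operations.* Each one costs at most $2^{N-u_*/2}\mathrm{poly}(N,k)$, by Lemma 2.2. This covers all multiplications of factors, because the new handle is always a control set or a slot, and these are disjoint from the reserves. In a merge, we first compose each $\widehat A_s$ with $\Phi$ and then multiply.
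- *Computing $\widehat A_s$ and $Z_s$.* Suppose Lemma 3.2 is used with parameters $L$ and $v\ge u_*$. We add at most $2^v$ substitutions of a table whose handle is a reserve of size $Lv$. This costs $2^{v+N-Lv/2}\mathrm{poly}(N)\le2^{N-u_*}\mathrm{poly}(N)$.
- *Finding the code.* This costs $2^{L^2v}\mathrm{poly}(N)\le2^{N/2}\mathrm{poly}(N)$, because $W_1$ and $W_2$ are disjoint subsets of $[N]$.

Steps 4 and 7 also cost at most $2^{N-u_*/2}\mathrm{poly}(N,k)$ per table or instance. So there is an absolute constant $C'$ such that $u_*\ge u/k^{C'}$ and the total time is at most

$$2^{k^{C'}}\cdot2^{N-u_*/2}\,\mathrm{poly}(N,k).$$

Set $C_0:=2C'+2$. If $u\ge k^{C_0}$, then $u_*\ge4k^{C'}$. The time is then at most

$$2^{N-u_*/4}\mathrm{poly}(N,k)\le2^{N-u/k^{C_0}}\mathrm{poly}(N,k).$$

If $u<k^{C_0}$, direct evaluation already meets this bound. ∎

### 3.7 Proof of Theorem 1.4

*Proof.* Fix a query $i$ and an output column $l$. Encode $j\in[n]^t$ using $N:=t\lceil\log n\rceil$ bits, and give weight zero to indices larger than $n$.

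Partition $[t]$ into $k:=h+1$ groups, each of size at least $\lfloor t/k\rfloor\ge t/(2k)$. The summand in the numerator is a product of one exponential for each $S\in\mathcal S$ and one value for each $r\in[t]$. Each of these involves at most $h$ key indices, so it avoids some group. Assign it to such a group.

This writes the numerator as an instance of $\mathsf{FSum}(N,k,u)$ with $u\geq N/(2k)$, in which a query costs $O(d)$ operations. The denominator is handled in the same way. By Theorem 1.3, each takes time $2^{N-N/k^{C_0+2}}\mathrm{poly}(d,\log n)$. We have $2^N=O(n^t)$, and we repeat this for all $nd$ outputs. ∎

The proof applies to any efficiently computable score terms that each involve the query and at most $h$ keys.

**Corollary 3.7.** Let $\gamma_h:=(h+1)^{-C_0-2}$.

1. For fixed $t>h\geq2$, the $t$-cliques in an $h$-uniform hypergraph on $n$ vertices can be counted in time $n^{t(1-\gamma_h)}\mathrm{poly}(\log n)$.
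2. Max-$h$-SAT with $N$ variables and $m$ clauses can be solved in time $2^{N(1-\gamma_h)}\mathrm{poly}(N,m,h)$.

*Proof.* For 1, repeat the last proof with one hyperedge indicator for each $h$-subset of $[t]$, and divide by $t!$.

For 2, we may assume $N>h$. Split the variables into $h+1$ nearly equal groups, and assign each clause to a group that it avoids. Let $A_s(a)=y^w$, where $w$ is the number of clauses assigned to group $s$ that $a$ satisfies. Work in the ring $(\mathbb Z/2^{N+1})[y]/(y^{m+1})$. The coefficient of $y^w$ in the forehead sum counts the assignments that satisfy exactly $w$ clauses. ∎

## 4 Hardness

Section 4.1 defines the communication model, and Section 4.2 states the two results that we import. Section 4.3 proves the lower bound, and Section 4.4 applies it.

### 4.1 Multiparty Protocols

**Definition 4.1.** A *$k$-party protocol* on $N$ bits has sets $J_1,\dots,J_k\subseteq[N]$, each of size at least $\lfloor N/k\rfloor$. Player $s$ sees all input bits outside $J_s$. The players write bits on a shared board. The board determines who writes next, and finally determines the output. The *cost* is the largest number of bits written.

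A *randomized* protocol is a distribution over protocols with the same sets $J_s$ that is correct with probability at least $2/3$ on each input.

The usual number-on-forehead model is the case where the sets form a balanced partition. We allow them to overlap and to be chosen freely.

For each transcript of a deterministic protocol, the indicator of the inputs that produce it is a product of $k$ Boolean functions. The $s$-th function checks that player $s$ would write the recorded bits, so it ignores $J_s$.

### 4.2 Time Hierarchy and Short PCPs

**Lemma 4.2** ([Žák83]). There is a unary language $\mathcal L\in\mathsf{NTIME}[2^n]$ that is not in $\mathsf{NTIME}[2^n/n]$.

Nondeterministic RAMs can be simulated by nondeterministic Turing machines with polylogarithmic overhead [GS89]. So no nondeterministic RAM decides $\mathcal L$ in time $2^{n-\Omega(\sqrt n)}$.

**Lemma 4.3** ([BV14]). Let $\mathcal L\in\mathsf{NTIME}[2^n]$. There is a constant $b$ such that the following holds for $N=N(n):=n+\lceil b\log n\rceil$. Given an input $x$ of length $n$, one can compute in polynomial time maps $\rho_1,\dots,\rho_q:\{0,1\}^N\to\{0,1\}^N$ and a 3-CNF formula $\psi$ on $q$ variables, with these properties.

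- Each output bit of each $\rho_j$ is an input bit, a negated input bit, or a constant.
- If $x\in\mathcal L$, there is a proof $\pi:\{0,1\}^N\to\{0,1\}$ such that $\psi(\pi(\rho_1(z)),\dots,\pi(\rho_q(z)))=1$ for all $z$.
- If $x\notin\mathcal L$, then for every $\pi$ this holds for at most half of all $z$.

Here we have padded the random string and the proof addresses of [BV14] to exactly $N(n)$ bits.

### 4.3 Hardness Result

**Theorem 4.4** (Formal version of Theorem 1.5). There are a function $f\in\mathsf{E}^{\mathsf{NP}}$ and a constant $C$ such that the following holds for infinitely many $N$. For every $k$ with $2\le k\le N^{1/(2C)}$, every randomized $k$-party protocol for $f$ on $N$-bit inputs has cost at least

$$\frac{N}{k^C\log N}.$$

*Proof.* Take $\mathcal L$ from Lemma 4.2 and its verifier from Lemma 4.3. The map $n\mapsto N(n)$ is injective.

If $N=N(n)$ and the verifier for $1^n$ has a proof that it accepts for all $z$, let $f$ on $N$-bit inputs be the lexicographically first such proof. Otherwise let $f$ be zero at that length. Prefix search with an $\mathsf{NP}$ oracle finds this proof in time $2^{O(N)}$. So $f\in\mathsf{E}^{\mathsf{NP}}$.

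We choose $C$ below. Suppose the theorem fails. Then for all large $N$ there is a $k$ in the stated range, and a randomized $k$-party protocol for $f$ of cost less than $N/(k^C\log N)$. We will decide $\mathcal L$ too quickly.

**Step 1: A deterministic protocol that is almost a proof.** Let $\psi$ have $m\le N^{O(1)}$ clauses. For a function $\pi$, let $\mathrm{err}(\pi)$ be the expected number of clauses of $\psi$ that are false under $(\pi(\rho_j(z)))_j$, for uniform $z$. If $1^n\notin\mathcal L$, then $\mathrm{err}(\pi)\ge1/2$ for every $\pi$.

Suppose $1^n\in\mathcal L$. Repeat the protocol $O(\log N)$ times and take the majority, so that its error on each input is at most $1/(30m)$. Under $f$, every clause is true for every $z$. A clause can become false only if one of its three queries is answered incorrectly. So the expectation of $\mathrm{err}$, over the randomness of the protocol, is at most $1/10$.

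Hence some deterministic protocol computes a function $\pi$ with $\mathrm{err}(\pi)\le1/10$. Its cost is at most $KN/k^C$, where the constant $K$ depends only on the verifier.

Set $C_1:=3C_0+2$ and $\sigma:=N/k^{C_1}$. Choose $C\ge C_1$ so that $2^{C-C_1}\ge6K$. Then this protocol has cost at most $\sigma/6$. Also $\sigma\ge\sqrt N$, by the range of $k$.

**Step 2: Guessing the protocol.** Our nondeterministic algorithm guesses $k$, the sets $J_s$, and a protocol tree of depth at most $\sigma/6$. At each internal node, it guesses the speaker and a table giving the written bit as a function of the bits that the speaker sees. The guess has length at most

$$2^{\sigma/6+N-\lfloor N/k\rfloor}\mathrm{poly}(N)\le2^{N-\sigma/2}\mathrm{poly}(N).$$

Every such guess defines a Boolean function $\pi$.

**Step 3: Computing $\mathrm{err}(\pi)$.** Fix a clause, and a transcript for each of its three queries, such that the three outputs make the clause false. There are at most $2^{\sigma/2}$ such triples for each clause.

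The indicator that $z$ produces these three transcripts is a product of $3k$ functions $G\circ\rho_j$, where each $G$ ignores one of the sets $J_s$. Each bit of $\rho_j(z)$ depends on at most one bit of $z$. So $G\circ\rho_j$ depends on at most $N-\lfloor N/k\rfloor$ bits of $z$, and we can identify these bits from $\rho_j$.

Counting such $z$ is therefore an instance of $\mathsf{FSum}(N,3k,\lfloor N/k\rfloor)$ over $\mathbb Z/2^{N+1}$. Since $3k\le k^3$ and $\lfloor N/k\rfloor\ge N/k^2$, we have

$$\lfloor N/k\rfloor/(3k)^{C_0}\ge\sigma.$$

By Theorem 1.3, the count takes time $2^{N-\sigma}\mathrm{poly}(N)$. Summing over all triples and clauses gives $\mathrm{err}(\pi)$ exactly, in time $2^{N-\sigma/2}\mathrm{poly}(N)$.

The algorithm accepts if $\mathrm{err}(\pi)\le1/10$. By Step 1, it decides $\mathcal L$ for all large $n$. Its running time is

$$2^{N-\sqrt N/2}\mathrm{poly}(N)=2^{n-\Omega(\sqrt n)},$$

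which contradicts Lemma 4.2. ∎

### 4.4 Attention Layers and Branching Programs

We use a generous model of one attention layer of order $h$ on $N$ binary tokens. It has $H$ heads and a designated query position. Each head assigns to every $h$-tuple of positions a positive integer weight and a value in $\mathbb Z^d$, all with $p$-bit entries. These may be arbitrary functions of the positions, their tokens, and the query token. The output is an arbitrary function of the query token and the $H$ weighted averages. We call $Hdp$ the *total width*.

**Corollary 4.5.** For every $\delta>0$ there is an $\epsilon>0$ such that, for infinitely many $N$, the function $f$ of Theorem 4.4 is not computed by any attention layer of order $h\le N^\epsilon$ and total width at most $N^{1-\delta}$.

*Proof.* Use $k=h+2$ players with disjoint sets $J_s$. A tuple and the query occupy at most $h+1$ positions, so some player sees all of them. Assign the tuple to the first such player.

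For each head, each player writes the total weight of its tuples and the weighted sum of their values. A player who sees the query token also writes it. The board now determines the output. The cost is

$$O\big(kHd(p+h\log N)\big)=O(k^2N^{1-\delta}\log N).$$

This contradicts Theorem 4.4 when $\epsilon<\min\{\delta/(C+2),\,1/(2C)\}$. ∎

An *oblivious branching program* of length $\ell$ and space $S$ reads a fixed sequence of $\ell$ input positions. It keeps $S$ bits of state, and may use an arbitrary transition rule at each step.

**Corollary 4.6.** For every $\delta>0$ there is an $\epsilon>0$ such that, for infinitely many $N$, the function $f$ has no oblivious branching program of length $N^{1+\epsilon}$ and space $N^{1-\delta}$.

*Proof.* Cut the program into $k=O(N^\epsilon)$ segments, with $k\geq2$, each making at most $N/2$ reads. Let $J_s$ be the set of positions that segment $s$ does not read. Player $s$ runs that segment and writes the resulting state. The cost is $O(kN^{1-\delta})$. This contradicts Theorem 4.4 for the same choice of $\epsilon$ as above. ∎

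## 5 Conclusion

We have shown that the saving over brute force for a product of $k$ forehead functions decays only polynomially in $k$. This gives exact algorithms for higher-order attention with unbounded entries, and takes communication lower bounds for $\mathsf{E}^{\mathsf{NP}}$ from logarithmically to polynomially many players.

Three questions remain. Can the factor $k^{C_0}$ in Theorem 1.3 be replaced by $k^{o(1)}$, or by a constant? Can the hard function be placed in $\mathsf{NP}$? Finally, can attention with $h=t$, and in particular ordinary attention with unbounded entries, be sped up by a polynomial factor in every dimension $d=n^{o(1)}$?

## References

[AC19] J. Alman and L. Chen. Efficient construction of rigid matrices using an NP oracle. FOCS 2019.

[AS23] J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS 2023.

[AS24] J. Alman and Z. Song. How to capture higher-order correlations? Generalizing matrix softmax attention to Kronecker computation. ICLR 2024.

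[AV26] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[BG26] K. Bringmann and E. Gorbachev. Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.

[BNS92] L. Babai, N. Nisan and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*, 1992.

[BT94] R. Beigel and J. Tarui. On ACC. *Computational Complexity*, 1994.

[BV14] E. Ben-Sasson and E. Viola. Short PCPs with projection queries. ICALP 2014.

[CFL83] A. Chandra, M. Furst and R. Lipton. Multi-party protocols. STOC 1983.

[CPA26] S. Chakrabarti, T. Pitassi and J. Alman. Poly-attention: a general scheme for higher-order self-attention. arXiv:2602.02422, 2026.

[Fis26] N. Fischer. The Hyperclique Hypothesis is false. arXiv:2611.03880, 2026.

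[GS89] Y. Gurevich and S. Shelah. Nearly linear time. Logic at Botik, 1989.

[HG91] J. Håstad and M. Goldmann. On the power of small-depth threshold circuits. *Computational Complexity*, 1991.

[LVW18] A. Lincoln, V. Vassilevska Williams and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. SODA 2018.

[NW94] N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 1994.

[Sch81] A. Schönhage. Partial and total matrix multiplication. *SIAM J. Comput.*, 1981.

[SHT23] C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS 2023.

[Vio20] E. Viola. New lower bounds for probabilistic degree and AC0 with parity gates. ECCC, 2020.

[Wil13] R. Williams. Improving exhaustive search implies superpolynomial lower bounds. *SIAM J. Comput.*, 2013.

[Wil14] R. Williams. Nonuniform ACC circuit lower bounds. *J. ACM*, 2014.

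[Žák83] S. Žák. A Turing machine time hierarchy. *Theoretical Computer Science*, 1983.
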